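\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Van}{Van}
\DeclareMathOperator{\re}{Re}

\title{Finding Stationary Points by Quantum Comparisons:\\ Tight Query Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to poly-logarithmic factors, the quantum query complexity of finding an $\epsilon$-stationary point of a non-convex function $f\colon\R^n\to\R$ with Lipschitz gradient and Hessian. In every dimension $n\ge\mathrm{polylog}(1/\epsilon)$ it is
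\[
\widetilde\Theta\big(\min\{\epsilon^{-7/4},\ n^{1/3}\epsilon^{-3/2}\}\big),
\]
whether the oracle returns comparisons, function values, or gradients. The best previous bound for quantum comparisons was $\widetilde O(n\epsilon^{-3/2})$. The lower bound holds even when the number of queries far exceeds the dimension. Its main ingredient is a polynomial method for matrix-vector queries, which shows that quantum preprocessing of a matrix with almost as many queries as its dimension does not make the next linear system easy.
\end{abstract}

\section{Introduction}
Let $f\colon\R^n\to\R$ have $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, and let $x_0$ satisfy $f(x_0)-\inf f\le\Delta$. We ask how many quantum queries are needed to find an \emph{$\epsilon$-stationary point}, that is, a point with $\|\nabla f(x)\|\le\epsilon$. The answer depends only on $n$ and on
\[
N=\Delta\sqrt{L_2}\,\epsilon^{-3/2},\qquad \kappa=L_1/\sqrt{L_2\epsilon}.
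\]
We work in the standard range $N,\kappa\ge1$.

Classically, $\widetilde O(\sqrt\kappa N)$ gradient queries suffice, which is the rate $\epsilon^{-7/4}$ of~\cite{AABHM,CDHS18}. By reusing old Hessians, an idea from~\cite{DCJ}, Adil, Bullins, Sidford and Zhang~\cite{ABSZ} obtained $\widetilde O(n+n^{1/3}N)$, and they asked whether the factor $n^{1/3}$ is optimal. Up to logarithms,\footnote{$\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ suppress powers of $\log(2n\kappa N)$.} the best known classical gradient bound is therefore
\begin{equation}\label{eq:Q}
\cQ=\min\big\{\sqrt\kappa\,N,\ \ n+n^{1/3}N\big\}.
\end{equation}

A comparison oracle is much weaker, since it only tells which of two points has the larger value. Wang, Zhang, Tao, Zhang and Li~\cite{WZTZL} showed that $\widetilde O(n^2N)$ classical comparisons, or $\widetilde O(nN)$ quantum comparisons, produce a list of points that contains an $\epsilon$-stationary one. They left open both lower bounds and the use of lazy Hessians. With quantum function values, Hessian-aware methods were studied in~\cite{LWZSL}.

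The known lower bounds at these rates need high dimension. Carmon et al.~\cite{CDHS20} proved $\Omega(N)$, and Zhang and Li~\cite{ZL} extended this to quantum algorithms. Zhou~\cite{Zhou} proved $\Omega(\sqrt\kappa N)$ for deterministic first-order algorithms, and~\cite{ZSS,ZWZ} extended this to randomized ones. In all these results the dimension is at least of the order of the number of queries. For convex problems, Augustino et al.~\cite{ACF} and Childs~\cite{Childs} recently proved quantum lower bounds that are linear or nearly linear in $n$. None of these results explains the term $n^{1/3}N$, which matters when the algorithm can afford to learn the whole Hessian many times.

\paragraph{Our results.}
We show that quantum comparisons achieve $\cQ$, and that quantum gradients do not beat it.

\begin{theorem}[Informal]\label{thm:up-inf}
A quantum algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$ using $\widetilde O(\cQ)$ comparison queries.
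\end{theorem}

\begin{theorem}[Informal]\label{thm:low-inf}
Suppose $n$ and $N$ exceed a fixed power of $\log(2n\kappa N)$. Every quantum algorithm that finds an $\epsilon$-stationary point needs $\widetilde\Omega(\cQ)$ queries. This holds even if each query returns function values and gradients, and even if the algorithm only has to output a list of $n\kappa N$ points containing a stationary one.
\end{theorem}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. The lower bound is our main result. It answers the question of~\cite{ABSZ}: the factor $n^{1/3}$ is optimal, even for quantum algorithms. Taking $\kappa=1$ shows that the rate $L_1\Delta/\epsilon^2$ of gradient descent is optimal up to logarithms for quantum algorithms on $L_1$-smooth functions already in poly-logarithmic dimension, whereas~\cite{ZL} needs dimension polynomial in $1/\epsilon$. The upper bound improves the rate $nN$ of~\cite{WZTZL} and returns one point instead of a list.

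\paragraph{Techniques.}
The algorithm is a regularized Newton method with an inner Krylov solver, as in~\cite{ROW}, preconditioned by an old Hessian, as in~\cite{ABSZ}. Following~\cite{WZTZL}, we get second-order information from nearby gradient directions. These reveal neither the gradient norm nor the curvature along the gradient. We guess the first within a factor of two. The second affects only the length of the Newton step, which bisection finds.

The lower bound has three steps.

First, let $A$ be a randomly rotated Hermitian matrix whose spectrum is a fixed grid with a few points, the \emph{holes}, removed. We show that the acceptance probability of a $T$-query algorithm is a polynomial of degree $O(T)$ in the position of each hole (Section~\ref{sec:poly}). The starting point is the observation of~\cite{ACF,Childs} that such probabilities contain only low-rank Fourier frequencies. We combine it with the Harish-Chandra--Itzykson--Zuber formula.

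Second, we prove that a fresh linear system of condition number about $k^2$ costs $\widetilde\Omega(k)$ queries, even after $d/\mathrm{polylog}$ queries to the same $d\times d$ matrix (Section~\ref{sec:linear}). A faster solver, applied many times to one preprocessed state, would certify that $A$ has many small eigenvalues with an error probability too small for a low-degree polynomial. Extrapolation of this kind appears in direct product theorems for search~\cite{Aar,KSW}. Reusing a quantum state through powers of the acceptance operator goes back to~\cite{MW}; see also~\cite{Liu}.

Third, we build a function that forces $\widetilde\Omega(N)$ such systems to be solved in order (Section~\ref{sec:lower}). Chains of ill-conditioned quadratic blocks underlie~\cite{Zhou,ZSS}, and~\cite{ZSS} also delays the right-hand sides. Here all stages must share the same coordinates. A Lipschitz Hessian lets us replace the matrix only once every $k^2$ stages, so each matrix must withstand about $k^3$ queries. This is why $k\approx n^{1/3}$. A smooth binary counter with hidden keys orders the stages using only poly-logarithmically many extra coordinates. It plays the role of the hidden paths in low-dimensional lower bounds such as~\cite{BM}. A hybrid argument~\cite{BBBV,GKNS} completes the proof.

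\paragraph{Open questions.}
\begin{itemize}
\item Our lower bound loses a large power of the logarithm, which we have not optimized. What is the right power?
\item What is the quantum complexity in constant dimension?
\item Is there a similar characterization for noisy comparisons?
\end{itemize}

\section{Preliminaries}
\paragraph{Basic notation.}
Norms are Euclidean or operator norms, and $C$ denotes absolute constants. We replace $f$ by $\sqrt{L_2}\,\epsilon^{-3/2}f(x_0+\sqrt{\epsilon/L_2}\,x)$. The result lies in the class $\cF(n,\kappa,N)$ of functions on $\R^n$ with $\kappa$-Lipschitz gradient, $1$-Lipschitz Hessian and $f(0)-\inf f\le N$. From now on a point is \emph{stationary} if $\|\nabla f(x)\|\le1$.

\paragraph{Quantum notation.}
An algorithm alternates fixed unitaries and queries on a finite-dimensional space, and then measures in a fixed basis. Its query points range over a finite subset of $\R^n$ of its choice, with no limit on size or precision. The whole algorithm may depend on a classical random seed. A \emph{comparison query} is
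\[
|z,z'\rangle|b\rangle\mapsto|z,z'\rangle\,|b\oplus\mathbf 1\{f(z)>f(z')\}\rangle .
\]
A \emph{first-order query} is any unitary of the form
\[
\sum_{z,z'}|z,z'\rangle\langle z,z'|\otimes O\big(z,z',f(z),f(z'),\nabla f(z),\nabla f(z')\big),
\]
where $O$ is a Borel unitary-valued map. This covers comparison, value, gradient and phase oracles, with their inverses and controlled versions. It also covers randomized algorithms that read values and gradients to any finite precision.

\paragraph{Gradient direction estimation.}
The upper bound uses the following result.

\begin{theorem}[Tao et al.~\cite{TZWZL}, as stated in~\cite{WZTZL}]\label{thm:tao}
Let $f$ have a known gradient Lipschitz constant, and suppose $\|\nabla f(x)\|\ge\gamma$ for a known $\gamma>0$. With $O(\log(n/\varepsilon))$ quantum comparison queries one can output a unit vector that is within $\varepsilon$ of $\nabla f(x)/\|\nabla f(x)\|$ with probability at least $8/15-2\varepsilon$.
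\end{theorem}

Repeat this and return an output that is within $2\varepsilon$ of more than half of the outputs, or any output if there is none. This makes both the error and the failure probability any inverse polynomial in $n\kappa N$, using $\widetilde O(1)$ queries. We call it an \emph{estimate}.

\section{Finding Stationary Points by Quantum Comparisons}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $f\in\cF(n,\kappa,N)$, Algorithm~\ref{alg} outputs a stationary point with probability at least $2/3$ using $\widetilde O(\cQ)$ quantum comparison queries.
\end{theorem}

Fix a sufficiently small inverse polynomial $\rho$ in $n\kappa N$, and then a sufficiently small inverse polynomial $\eta$ in $n\kappa N/\rho$. In this section $o(1)$ denotes terms that these choices make smaller than any desired constant.

Each iteration works at a point $x$ within distance $\rho$ of a point $x_t$ with $f(x_t)\le f(0)$. Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Since $\|\nabla f\|^2\le2\kappa(f-\inf f)$, we have $\|g\|\le G:=\sqrt{2\kappa N}+1$. Call $x$ \emph{regular} if $\|g\|\ge\rho^2$.

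\begin{lemma}\label{lem:perturb}
Let $x=x_t+\rho\xi$ with $\xi$ uniform in the unit ball. With probability $1-O(\sqrt n\rho)$, either $x$ is regular or $\|H\|\le1$.
\end{lemma}
\begin{proof}
If $\|\nabla^2f(x_t)\|\le1/2$, then $\|H\|\le1$. Otherwise let $e$ be a unit eigenvector of $\nabla^2f(x_t)$ with eigenvalue $\nu$, $|\nu|>1/2$. Then $\ip eg$ is within $\rho^2/2$ of $\ip e{\nabla f(x_t)}+\rho\nu\ip e\xi$. So $\|g\|<\rho^2$ confines $\ip e\xi$ to an interval of length $6\rho$, and $\ip e\xi$ has density $O(\sqrt n)$.
\end{proof}

We assume that this alternative holds in every iteration, and that every estimate at a point with gradient norm at least $\rho^2/2$ is accurate. These assumptions fail with probability $o(1)$.

\subsection{Hessian-vector products}
Let $u$ be an estimate at $x$, and let $P=I-uu^\top$.

\begin{lemma}\label{lem:product}
Let $x$ be regular. We can ensure $\|u-g/\|g\|\|\le\eta$ and the following.
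\begin{enumerate}
\item[(i)] For a unit vector $v$, one more estimate gives a vector in $u^\perp$ within $\eta$ of $PHv/\|g\|$.
\item[(ii)] Adaptive requests for products with vectors in $u^\perp$ can be answered, with at most one estimate each, so that all answers are exact products with a single symmetric operator $M$ on $u^\perp$ satisfying $\|M-PHP/\|g\|\|\le n\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=\nabla f/\|\nabla f\|$. For $\kappa\tau\le\rho^2/2$, Taylor expansion gives
\[
\frac{\nu(x+\tau v)-\nu(x)}\tau=\frac{(I-\nu(x)\nu(x)^\top)Hv}{\|g\|}+O(\tau\kappa^2/\rho^4).
\]
Take $\tau$, and then the accuracy of the estimates, to be small inverse polynomials, and apply $P$. This proves (i).

For (ii), orthonormalize the requests as they arrive, obtaining $q_1,q_2,\dots$. Let $y_j$ be the vector given by (i) for $q_j$. Define $Mq_j$ to be $y_j$ with its component along each earlier $q_i$ replaced by $\ip{Mq_i}{q_j}$, and answer by linearity. At the end, complete the $q_j$ to a basis of $u^\perp$ and take the entries of $M$ not yet fixed by symmetry from $PHP/\|g\|$. Every entry has error at most $\eta$.
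\end{proof}

The operator $M$ depends on the run. This is harmless, because a deterministic procedure sees exactly the transcript it would see on input $M$. At a point that is not regular we run the same steps and get some $u$ and some symmetric $M$.

\subsection{Reusing an old Hessian}
We need an explicit symmetric $\widehat M$ on $u^\perp$ that satisfies, at regular points,
\begin{equation}\label{eq:precond}
\|\widehat M-M\|\le6m/\|g\|.
\end{equation}
If the first term attains the minimum in~\eqref{eq:Q}, take $m=\kappa$ and $\widehat M=0$. Otherwise take $m=\lceil n^{2/3}\rceil$. Once every $m$ iterations, learn the whole operator $M$ with $n-1$ products, and store it as $M_0$ together with $u_0=u$. Steps will have length at most $1/4+\rho$, so the stored point is within distance $m$ of $x$.

\begin{lemma}
In the second case, two products with $M$ give an $\widehat M$ satisfying~\eqref{eq:precond}.
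\end{lemma}
\begin{proof}
Let $g_0,H_0,P_0$ refer to the stored point. For some $\beta$ we have $\|P_0H_0P_0-\beta M_0\|\le1$: take $\beta=\|g_0\|$ if that point is regular, and $\beta=0$ otherwise. Let $\Pi$ project onto $\{u,u_0\}^\perp$, and let $R=\Pi M_0\Pi$. Then
\[
\big\|\Pi M\Pi-(\beta/\|g\|)R\big\|\le(m+2)/\|g\|.
\]
Let $v$ be a unit eigenvector of $R$ with $|v^\top Rv|=\|R\|$. Put $\hat\beta=v^\top Mv/v^\top Rv$, or $\hat\beta=0$ if $R=0$. Evaluating the last display on $v$ gives $|\hat\beta-\beta/\|g\||\,\|R\|\le(m+2)/\|g\|$. Hence $\widehat M=\hat\beta R+(M-\Pi M\Pi)$ has error at most $2(m+2)/\|g\|$. The range of $\Pi$ has codimension at most one in $u^\perp$, so one product determines $M-\Pi M\Pi$.
\end{proof}

\subsection{The algorithm and proof of Theorem~\ref{thm:upper}}
Lemma~\ref{lem:solve} in the appendix gives a deterministic procedure \texttt{Solve} that makes $\widetilde O(\sqrt{\mu/\lambda})$ products. If $\|\widehat M-M\|\le\mu$, it returns either a unit vector $v$ with $v^\top Mv\le-\lambda/2$, or a vector $z$ with $\|(M+\lambda I)z-w\|\le\eta$.

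A \emph{sign test} at $y$ compares $f(y+\eta u/\kappa)$ with $f(y)$. A positive result implies $\ip u{\nabla f(y)}\ge-\eta$, and a negative result implies $\ip u{\nabla f(y)}\le\eta$. Suppose $x$ is regular, so that $\ip ug\ge0$, and the test is negative at a point $y$ with $\|y-x\|\le1$. Then bisection on the segment $[x,y]$, with $O(\log(\kappa/\eta))$ tests, finds a point with $|\ip u{\nabla f}|\le2\eta$. We call the result of this bisection a \emph{crossing}.

\begin{algorithm}[ht]
\caption{\texttt{ComparisonNewton}}\label{alg}
\DontPrintSemicolon
$x_0\gets0$, $r\gets1/4$, $T\gets\lceil2000N\rceil$.\;
\For{$t=0,\dots,T-1$}{
 Draw $x=x_t+\rho\xi$. Compute $u$, $\widehat M$, and $w\in u^\perp$ approximating $PHu/\|g\|$.\;
 \For{$\lambda=1,\frac12,\frac14,\dots,2^{-\lceil\log_2G\rceil}$}{
  Run \texttt{Solve} with $\mu=12m\lambda$.\;
  \lIf{it returns $v$}{record the trial point $x+rv$.}
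  \If{it returns $z$, and one more product confirms $\|(M+\lambda I)z-w\|\le\eta$}{
   Set $p=(u-z)/\|u-z\|$ and record the trial point $x-rp$.\;
   If the sign test at $x-rp$ is negative, compute a crossing on $[x,x-rp]$.\;
  }
 }
 $x_{t+1}\gets$ the point of least value among $x_t$ and the trial points.\;
 $\hat x_t\gets$ the crossing with the smallest $\lambda$, or $x$ if there is none.\;
}
\Return $\hat x_t$ for a uniformly random $t$.\;
\end{algorithm}

\begin{lemma}\label{lem:progress}
In each iteration, either $\hat x_t$ is stationary or $f(x_{t+1})\le f(x_t)-1/200$.
\end{lemma}
\begin{proof}
If $x$ is not regular, then $\|H\|\le1$, and $\|\nabla f(\hat x_t)\|\le\rho^2+r+r^2/2<1$. So let $x$ be regular, and write $\Lambda=\lambda\|g\|$. For a confirmed $z$, Lemma~\ref{lem:product} gives $\|P(H/\|g\|+\lambda I)(u-z)\|\le2\eta+n\eta\|z\|$. As $\|u-z\|\ge\max\{1,\|z\|\}$,
\begin{equation}\label{eq:newton}
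\|P(H+\Lambda I)p\|=o(1).
\end{equation}
Also $\|Pg\|=o(1)$. Hence $\|P\nabla f\|\le r\Lambda+r^2/2+o(1)$ on $[x,x-rp]$, and every crossing with $\Lambda\le1$ is stationary.

If $\|g\|<1/2$, then $x$ and all crossings are stationary. Otherwise consider a guess with $\Lambda\in[1/2,1]$. By~\eqref{eq:precond}, the guarantee of \texttt{Solve} applies to it. There are three cases.

If \texttt{Solve} returns $v$, then $\ip gv=o(1)$ and $v^\top Hv\le-1/4+o(1)$. So
\[
f(x+rv)-f(x)\le-r^2/8+r^3/6+o(1)=-1/192+o(1).
\]

If it returns $z$ and the sign test is negative, then $\hat x_t$ is a crossing with $\Lambda\le1$.

If it returns $z$ and the test is positive, put $\theta=\ip up\in(0,1]$ and $\sigma=\ip u{(H+\Lambda I)p}$. The test gives $-\eta\le\|g\|-r(\sigma-\Lambda\theta)+r^2/2$, so $r\sigma\le\|g\|+1/2\le2\|g\|$. By~\eqref{eq:newton}, $p^\top Hp=\sigma\theta-\Lambda+o(1)$. Thus
\[
f(x-rp)-f(x)\le-r\theta\|g\|+\frac{r^2}2(\sigma\theta-\Lambda)+\frac{r^3}6+o(1)\le-\frac1{64}+\frac1{384}+o(1).
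\]
Since $|f(x)-f(x_t)|=o(1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The values $f(x_t)$ never increase, so at most $200N\le T/10$ iterations decrease them by $1/200$. By Lemma~\ref{lem:progress}, the success probability is at least $9/10-o(1)$. Each iteration costs $\widetilde O(\sqrt m)$ queries. For $m=\kappa$ the total is $\widetilde O(\sqrt\kappa N)$. For $m=\lceil n^{2/3}\rceil$ it is $\widetilde O(T\sqrt m+n\lceil T/m\rceil)=\widetilde O(n+n^{1/3}N)$.
\end{proof}

\section{A Polynomial Method for Matrix-Vector Queries}\label{sec:poly}
The rest of the paper proves the lower bound and does not use the notation of Section~\ref{sec:upper}. Let $\cH_d$ be the set of complex Hermitian $d\times d$ matrices with $0\preceq A\preceq I$. For a $d$-element set $\Lambda\subset[0,1]$, let $\mu_\Lambda$ be the law of $U\diag(\Lambda)U^*$ for a Haar unitary $U$. Write $\Van(y_1,\dots,y_h)=\prod_{i<j}(y_j-y_i)$.

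\begin{definition}
A function on $\cH_d$ has \emph{width} at most $T$ if it is a finite sum of functions $A\mapsto\psi(Av_1,\dots,Av_T)$, with fixed vectors $v_i\in\CC^d$ and bounded Borel $\psi$. A \emph{$T$-computation} is a map on $\cH_d$ with finitely many values, such that the indicator of each value has width at most $T$.
\end{definition}

Sums and complex conjugation preserve a width bound, and widths add under products. A $T$-computation followed by a $T'$-computation that depends on its value is a $(T+T')$-computation.

If $q$ is a polynomial of degree $T$ and $v$ is fixed, a $T$-computation approximates $q(A)v$ to any prescribed accuracy on all of $\cH_d$. Indeed, let $v_0=v$, and let $v_{i+1}$ be $Av_i$ rounded to a fine lattice. Only finitely many sequences occur, the indicator of each is a function of $Av_0,\dots,Av_{T-1}$, and $v_i$ is close to $A^iv$.

\subsection{One hole}
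\begin{lemma}\label{lem:hole}
Let $\phi\colon\cH_d\to\R$ have width at most $T$, and let $X\subset[0,1]$ have $d+1$ elements. Then $y\mapsto\E_{A\sim\mu_{X\setminus\{y\}}}\phi(A)$ agrees on $X$ with a polynomial of degree at most $2T$.
\end{lemma}
\begin{proof}
Put $r=2T$. We may assume $r<d$, since otherwise interpolation suffices. Write $X=\{y_0,\dots,y_d\}$ and $w_j=\prod_{l\ne j}(y_j-y_l)^{-1}$. The divided difference $\sum_jw_jq(y_j)$ vanishes when $\deg q<d$. So the $d-r$ independent vectors $(w_jy_j^a)_j$, $0\le a<d-r$, span the orthogonal complement of the polynomials of degree at most $r$ in $\R^X$. It is therefore enough to show that each signed measure
\[
\nu_a=\sum_{j=0}^dw_jy_j^a\,\mu_{X\setminus\{y_j\}},\qquad 0\le a<d-r,
\]
has zero pushforward under every map $A\mapsto(Av_1,\dots,Av_T)$.

The Fourier transform of this pushforward at $(\xi_1,\dots,\xi_T)$ is $\int e^{i\tr(BA)}\,d\nu_a$, where $B=\frac12\sum_l(v_l\xi_l^*+\xi_lv_l^*)$ is Hermitian of rank at most $r$. We show that this integral vanishes for all Hermitian $B$ of rank at most $r$. By continuity, assume that $B$ has exactly $r$ nonzero eigenvalues $b_1,\dots,b_r$ and that they are distinct. Let $\Xi$ be the $(d+1)\times d$ matrix whose $j$-th row is
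\[
\big(1,\ y_j,\ \dots,\ y_j^{d-r-1},\ e^{ib_1y_j},\ \dots,\ e^{ib_ry_j}\big),
\]
and let $\Xi_j$ be $\Xi$ without row $j$. In Lemma~\ref{lem:hciz}, let $d-r$ eigenvalues of $B$ tend to zero. This gives
\[
\E_{A\sim\mu_{X\setminus\{y_j\}}}e^{i\tr(BA)}=c_B\,\frac{\det\Xi_j}{\Van(X\setminus\{y_j\})},
\]
where $c_B$ does not depend on $j$. Since $w_j/\Van(X\setminus\{y_j\})=(-1)^{d-j}/\Van(X)$, the integral is a multiple of $\sum_j(-1)^{d-j}y_j^a\det\Xi_j$. This is the determinant of $\Xi$ with the column $(y_j^a)_j$ appended. That column already occurs in $\Xi$, so the determinant is zero.
\end{proof}

\subsection{Many holes}
From now on $L$ is an integer larger than a sufficiently large absolute constant. Let $k\ge L^4$ be an integer and $s$ a positive multiple of $L^6$, with $\ln(2ks)\le L$. Set
\[
h=s/L,\qquad d=2ks-h,\qquad \lambda_j=\sin^2\frac{\pi j}{4ks},
\]
\[
X=\{\lambda_1,\dots,\lambda_{2ks}\},\qquad W=\{\lambda_1,\dots,\lambda_s\},\qquad Z=\{\lambda_{6s+1},\dots,\lambda_{6s+h}\}.
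\]
Using $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$ and $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$, we get
\begin{equation}\label{eq:grid}
\Big(\frac j{2s}\Big)^2\le k^2\lambda_j\le\Big(\frac{\pi j}{4s}\Big)^2,\qquad
|\lambda_i-\lambda_j|\ge\frac{|i^2-j^2|}{(2ks)^2}\quad\text{if }i+j\le2ks.
\end{equation}
In particular $W\cup Z\subset[0,31/k^2]$. For an $h$-element set $Y\subset X$, write $\bar\phi(Y)=\E_{A\sim\mu_{X\setminus Y}}\phi(A)$. The hard matrices will have their holes at $Z$. Call $Y$ \emph{low} if $|Y\cap W|\ge h/2$.

\begin{lemma}\label{lem:holes}
Let $\phi\colon\cH_d\to[0,1]$ have width at most $ks/\sqrt L$. If $\bar\phi(Y)\le\tau$ for every low $Y$, then $\bar\phi(Z)\le C^{sh}\tau+e^{-sh}$.
\end{lemma}
\begin{proof}
Define $P$ on $X^h$ by $P(y)=\Van(y)\,\bar\phi(\{y_1,\dots,y_h\})$, with $P(y)=0$ if two coordinates coincide. Then $|P|\le1$, and $|P(y)|\le\tau$ if at least $h/2$ coordinates lie in $W$. Fix all coordinates but one, and apply Lemma~\ref{lem:hole} to $X$ with the fixed coordinates removed. It follows that in each variable $P$ agrees on $X$ with a polynomial of degree at most $D=\lfloor3ks/\sqrt L\rfloor$.

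Let $q$ be any real polynomial of degree at most $D$, and let $\|q\|$ be its supremum norm on $[0,1]$. The trigonometric polynomial $q(\sin^2\theta)$ has degree at most $2D$. Every $\theta\in[0,\pi/2]$ is within $\pi/(4ks)$ of a grid angle. Bernstein's inequality (Lemma~\ref{lem:markov}) therefore gives $\|q\|\le2\max_X|q|$.

Fix $z\in Z$. Let $\alpha_z(q)$ be the value at $z$ of the Lagrange interpolant of $q$ on $W$. By~\eqref{eq:grid}, $\alpha_z$ is a signed measure on $W$ with
\[
\|\alpha_z\|_1\le\sum_{i=1}^s\frac{(124s^2)^{s-1}}{\prod_{j\le s,\,j\ne i}|i^2-j^2|}
\le\sum_{i=1}^s\frac{(124s^2)^{s-1}}{(i-1)!\,(s-i)!\,(s-1)!}\le C^s.
\]
The interpolation remainder and Markov's inequality (Lemma~\ref{lem:markov}) give
\[
|q(z)-\alpha_z(q)|\le\frac{(31/k^2)^s}{s!}\cdot\frac{(2D^2)^s}{s!}\,\|q\|\le(C/L)^s\max_X|q|.
\]
By the Hahn--Banach theorem there is a signed measure $\beta_z$ on $X$, with $\|\beta_z\|_1\le(C/L)^s\le1$, such that $q(z)=\alpha_z(q)+\beta_z(q)$ for all these $q$.

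Apply this in each variable to get $P(Z)=\big(\bigotimes_{z\in Z}(\alpha_z+\beta_z)\big)(P)$, and expand into $2^h$ terms. A term with at least $h/2$ factors $\alpha_z$ has modulus at most $C^{sh}\tau$. Every other term has modulus at most $C^{sh}(C/L)^{sh/2}$. Finally, $|\Van(Z)|\ge(2ks)^{-h^2}\ge e^{-sh}$ by~\eqref{eq:grid}. Hence $\bar\phi(Z)\le C^{sh}(\tau+L^{-sh/2})$, which gives the claim for large $L$.
\end{proof}

\section{Linear Systems Remain Hard after Preprocessing}\label{sec:linear}
Let $\ell=\lfloor k/L^3\rfloor$, and define a polynomial $\gamma$ of degree $\ell$ by
\[
\gamma(\sin^2\theta)=\frac{\sin((2\ell+1)\theta)}{(2\ell+1)\sin\theta}=\frac1{2\ell+1}\sum_{|j|\le\ell}\cos2j\theta .
\]
These two expressions show that on $[0,1]$,
\begin{equation}\label{eq:filter}
|\gamma(\lambda)|\le1,\qquad k^2\lambda\,\gamma(\lambda)^2\le L^6,\qquad\gamma(\lambda)\ge1-2\ell^2\lambda .
\end{equation}
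For $A\in\cH_d$ and $b\in\{\pm1\}^d$, consider the system $Kx=a^\circ$, where
\[
K=I+k^2A,\qquad a^\circ=\frac{\gamma(A)b}{L^2\sqrt s}.
\]
In the next theorem, $\psi_A$ is the state after preprocessing, and $V_{A,b}$ is the computation made once the right-hand side is known.

\begin{theorem}\label{thm:linear}
Consider a finite-dimensional space with an orthonormal basis whose elements are labelled by vectors in $\CC^d$. For $A\in\cH_d$, let $\psi_A$ be a unit vector whose entries have width at most $ks/L$. For each $b$, let $V_{A,b}$ be a unitary whose entries have width at most $3\ell$. Draw $A\sim\mu_{X\setminus Z}$ and a uniform $b$ independently, and let $x$ be the label obtained by measuring $V_{A,b}\psi_A$. Then
\[
\Pr\big[\|x-K^{-1}a^\circ\|\le L^{-6}\big]\le e^{-L^2}
\qquad\text{and}\qquad
\Pr\big[\|a^\circ\|>1/2\big]\le e^{-L^2}.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:grid} and~\eqref{eq:filter}, $\tr\gamma(A)^2\le\sum_j\min\{1,(2sL^3/j)^2\}=O(sL^3)$. The event $\|a^\circ\|>1/2$ means $b^*\gamma(A)^2b>sL^4/4$. So the second claim follows from Lemma~\ref{lem:hw}. We turn to the first.

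\emph{A statistic that detects low holes.} Let $\omega(\lambda)=\gamma(\lambda)^4/(1+k^2\lambda)\in[0,1]$. By~\eqref{eq:grid} and~\eqref{eq:filter}, $\omega\ge1/2$ on $W$, $\omega\le1/10$ on $Z$, and $\sum_X\omega\le\pi s$. Put $t^*=\sum_{X\setminus Z}\omega$. Then
\begin{equation}\label{eq:gap}
\sum_{X\setminus Y}\omega\le t^*+\frac h{10}-\frac h4=t^*-0.15h\qquad\text{for every low }Y.
\end{equation}
For every $Y$ and every $A$ with spectrum $X\setminus Y$, Lemma~\ref{lem:hw} gives
\begin{equation}\label{eq:conc}
\Pr_b\big[|b^*\omega(A)b-\tr\omega(A)|>0.05h\big]\le\tau_0:=e^{-\Omega(s/L^2)}.
\end{equation}

\emph{A cheap verifier.} For a label $x$, define
\begin{align*}
\Phi(x)&=L^4s\,\big(2\re\ip{\gamma(A)x}{\gamma(A)a^\circ}-\ip{\gamma(A)x}{K\gamma(A)x}\big)\\
&=b^*\omega(A)b-L^4s\,\big\|K^{1/2}\gamma(A)(x-K^{-1}a^\circ)\big\|^2 .
\end{align*}
By the first line, for fixed $x$ and $b$ an $O(\ell)$-computation approximates $\Phi(x)$ within $0.01h$. \emph{Accept} $x$ if this approximation is at least $t^*-0.07h$.

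If $\|x-K^{-1}a^\circ\|\le L^{-6}$, the subtracted term in the second line is at most $L^4s(1+L^6)L^{-12}\le0.01h$. So when the holes are at $Z$, such an $x$ is accepted unless the event in~\eqref{eq:conc} occurs. Conversely, any acceptance implies $b^*\omega(A)b\ge t^*-0.08h$. By~\eqref{eq:gap}, when the holes are low no label is accepted unless that event occurs.

\emph{Amplification.} Let $\Pi_{A,b}$ project onto the basis states with accepted labels, and let
\[
E_A=\E_b\big[V_{A,b}^*\Pi_{A,b}V_{A,b}\big].
\]
Then $0\preceq E_A\preceq I$, and the entries of $E_A$ have width $O(\ell)$. When the holes are low, $\|E_A\|\le\Pr_b[\Pi_{A,b}\ne0]\le\tau_0$. Put $R=sL^2$ and
\[
\phi(A)=\ip{\psi_A}{E_A^R\,\psi_A}\in[0,1].
\]
Its width is at most $2ks/L+O(R\ell)=O(ks/L)$. Lemma~\ref{lem:holes} applies with $\tau=\tau_0^R=e^{-\Omega(Lsh)}$ and gives $\bar\phi(Z)\le2e^{-sh}$. By Jensen's inequality, the acceptance probability for $A\sim\mu_{X\setminus Z}$ satisfies
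\[
\E_A\ip{\psi_A}{E_A\psi_A}\le\bar\phi(Z)^{1/R}\le2e^{-s/L^3}.
\]
The probability in the theorem is therefore at most $2e^{-s/L^3}+\tau_0\le e^{-L^2}$, as $s\ge L^6$.
\end{proof}

\section{Lower Bound for Finding Stationary Points}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute integer constant $L_0$ with the following property. Let $\kappa\ge1$ and $L=\max\{L_0,\lceil\log_2(n\kappa N)\rceil\}$, and suppose $n\ge L^{20}$ and $N\ge L^{49}$. There is a distribution on $\cF(n,\kappa,N)$ such that, for every quantum algorithm that makes at most $\cQ/L^{55}$ first-order queries and outputs at most $e^L$ points, the probability that one of these points is stationary is at most $e^{-L}$.
\end{theorem}

Let $S=2^J$ be the largest power of two that is at most $N/L^{49}$. Let $k$ be the largest power of two with
\[
k^2\le\kappa L^{10}\qquad\text{and}\qquad 5L^6k\min\{k^2,S\}\le n.
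\]
Set $m=\min\{k^2,S\}$, $s=L^6m$ and $\delta=L^{-7}$. Then
\[
2k\ge\min\Big\{L^5\sqrt\kappa,\ \max\Big\{\Big(\frac n{5L^6}\Big)^{1/3},\ \frac n{5L^6S}\Big\}\Big\}\ge2L^4 .
\]
Thus the parameters meet the requirements of Sections~\ref{sec:poly} and~\ref{sec:linear}. Moreover $J\le L$ and
\begin{equation}\label{eq:budget}
\cQ/L^{55}\le S\ell\le2^L .
\end{equation}
The variables are $x\in\CC^d\cong\R^{2d}$ and $2J$ \emph{registers}, each a copy of $\R^{L^3}$. Their total dimension is at most $4ks+2L^4\le n$. The function ignores the remaining coordinates.

\subsection{Stages and joins}
Split the stages $1,\dots,S$ into consecutive \emph{epochs} of $m$ stages. Draw an independent matrix from $\mu_{X\setminus Z}$ for each epoch, and let $A_i$ be the matrix of the epoch of stage $i$. Draw an independent uniform $b_i\in\{\pm1\}^d$ for each stage. These define $K_i$ and $a_i^\circ$ as in Section~\ref{sec:linear}.

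Let $a_i$ be an approximation of $a_i^\circ$ within $\delta/2$ given by an $\ell$-computation, replaced by $0$ if its norm exceeds $1$. Next compute from $a_i$ a vector $c_i$ with
\begin{equation}\label{eq:residual}
\|K_ic_i-a_i\|\le\delta/2 .
\end{equation}
By Lemma~\ref{lem:markov}(iii), a polynomial in $A_i$ of degree $O(k\log L)$ suffices for this. So for fixed $b_i$, the pair $(a_i,c_i)$ is a $kL$-computation.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\begin{align*}
Q_A(x)&=\tfrac12\|x\|^2+\tfrac{k^2}2\big(\|x\|^2-\chi(\|x\|/k^2)\,x^*(I-A)x\big),\\
F_i(x)&=Q_{A_i}(x)-\chi(\|x\|/2)\,(4+\re a_i^*x),\\
e_i(x)&=\chi(\|x-c_i\|/\delta).
\end{align*}
The function $e_i$ signals that stage $i$ has been solved.

\begin{definition}
A \emph{gadget} is a pair $(F,e)$ of smooth functions of $x$ and some registers, with $0\le e\le1$, such that $\|\nabla(F-\alpha e)\|\ge\delta/2$ for all $\alpha\ge0$ at every point where $\|x\|\le2$ and $e<1$.
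\end{definition}

\begin{lemma}\label{lem:leaf}
Each $(F_i,e_i)$ is a gadget. For $\|x\|\ge2$, the derivative of $F_i$ along $x/\|x\|$ is at least $1$.
\end{lemma}
\begin{proof}
For $\|x\|\le2$ we have $\nabla F_i=K_ix-a_i$. If $e_i<1$, then $\|x-c_i\|>\delta$. Along the unit vector from $c_i$ to $x$, the derivative of $F_i$ is at least $\|x-c_i\|-\delta/2$ by~\eqref{eq:residual} and $K_i\succeq I$. The derivative of $-\alpha e_i$ in that direction is nonnegative.

For the second claim, the radial derivative of $Q_A$ is at least $\|x\|$, because $\chi'\le0$ and $0\preceq I-A\preceq I$. That of the other term is at least $-1$, because $4+\re a_i^*x\ge0$ for $\|x\|\le4$.
\end{proof}

Fix the following smooth functions on $[0,\infty)$, all constant near $0$:
\begin{itemize}
\item $\sigma(t)=\chi(16t)$, which is $1$ for $t\le1/16$ and $0$ for $t\ge1/8$;
\item $\pi_1\in[0,1]$, nonincreasing, with $\pi_1'\le-1$ on $[1/16,1/8]$ and $\pi_1=0$ on $[1/4,\infty)$;
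\item $\pi_2\in[0,5]$, nonincreasing, with $\pi_2'\le-1$ on $[1/8,4]$ and $\pi_2=0$ on $[5,\infty)$;
\item $\zeta$, nondecreasing, with $\zeta=0$ on $[0,1]$ and $\zeta'=2$ on $[3,\infty)$.
\end{itemize}
Let $(F_-,e_-)$ and $(F_+,e_+)$ be gadgets in the same variables, with $F_+-F_-\le H$ wherever $\|x\|\le2$. Take a new register $y$, a scale $r\ge1$, and a unit vector $u$ called the \emph{key}. Evaluate $\sigma,\pi_1,\pi_2$ at $t=\|y/r-u\|$. The \emph{join} of the two gadgets is
\begin{equation}\label{eq:join}
F=(1-\sigma)(F_--re_-\pi_2)+\sigma(F_+-H-5r)-r\pi_1+r\zeta(\|y\|/r),\qquad e=\sigma e_+ .
\end{equation}
Once the first gadget is solved, $\pi_2$ pulls $y/r$ towards the key. Reaching the key switches to the second gadget.

\begin{lemma}\label{lem:join}
The join is a gadget.
\end{lemma}
\begin{proof}
Consider a point with $\|x\|\le2$ and $e<1$. If $t\le1/16$, then $e_+<1$, and the gradient of $F-\alpha e$ in the old variables is $\nabla(F_+-\alpha e_+)$. If $t\ge1/8$ and $e_-<1$, that gradient is $\nabla F_--r\pi_2\nabla e_-$. Both have norm at least $\delta/2$.

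In the remaining cases, differentiate $F-\alpha e$ in $y$ along $w=(y/r-u)/t$. The result is
\[
\frac{\sigma'}r\big(F_+-F_--H-5r+re_-\pi_2-\alpha e_+\big)-(1-\sigma)e_-\pi_2'-\pi_1'+\zeta'(\|y\|/r)\,\Big\langle\frac y{\|y\|},w\Big\rangle .
\]
All four terms are nonnegative. For the first, both factors are nonpositive. The last vanishes unless $\|y\|>r$, and then the inner product is at least $(\|y\|-r)/(\|y\|+r)$.

If $t\in[1/16,1/8]$, the third term is at least $1$. If $t\in[1/8,4]$ and $e_-=1$, the second is at least $1$. If $t\ge4$, then $\|y\|\ge3r$ and the last is at least $1$.
\end{proof}

\subsection{The hard function}
The level-$0$ gadgets are the pairs $(F_i,e_i)$. A level-$j$ gadget covers an aligned block of $2^j$ stages and uses registers $1,\dots,2j$. Let $R_j=(8+7j)2^j$. Two consecutive level-$j$ gadgets are combined into a level-$(j+1)$ gadget by two joins, both at scale $r=2^j$:
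\begin{enumerate}
\item Join them, in order, on register $2j+1$ with $H=R_j+2r$. Call the result $(F',e')$.
\item Join $(F',e')$ with the trivial gadget $(F',1)$ on register $2j+2$ with $H=0$.
\end{enumerate}
The second join replaces the signal $e'$ by one that varies only at scale $r$. This keeps the derivatives bounded at the next level. Gadgets at the same level share their registers, but each of the $2(S-1)$ joins has its own independent uniform key. Let $(F,e)$ be the level-$J$ gadget.

\begin{lemma}\label{lem:hard}
The condition on $H$ holds in every join. Moreover:
\begin{enumerate}
\item[(i)] $F(0)-\inf F\le8LS$;
\item[(ii)] $\|\nabla F\|\ge\delta/2$ wherever $e<1$;
\item[(iii)] $\|\nabla^2F\|\le C(k^2+L^{22})$ and $\|\nabla^3F\|\le CL^{22}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the function of each gadget as $F^\zeta+Q+G$. Here $F^\zeta$ is the sum of the terms $r\zeta(\|y\|/r)$ over its registers, which is the same for both arguments of a join. At level $0$ we take $Q=Q_{A_i}$. In a join,
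\[
Q=(1-\sigma)Q_-+\sigma Q_+,\qquad G=(1-\sigma)(G_--re_-\pi_2)+\sigma(G_+-H-5r)-r\pi_1 .
\]
We have $Q_-=Q_+$ unless the two arguments cover different epochs, and in that case $r\ge m=k^2$. For $\|x\|\le2$, every $Q_A(x)$ lies in $\frac12\|x\|^2+[0,2k^2]$. Hence $Q_+-Q_-\le2r$ there.

We claim that $G\in[-R_j,0]$ at level $j$. This holds at level $0$. If it holds at level $j$, the first join satisfies the condition on $H$ and has $G\in[-2R_j-8r,0]$. The second join subtracts at most $6r$, and $2R_j+14r=R_{j+1}$. This proves the claim. Since $F^\zeta$ and $Q$ are nonnegative and vanish at $0$, we get $F(0)-\inf F\le R_J\le8LS$.

For $\|x\|\le2$, (ii) follows from Lemmas~\ref{lem:leaf} and~\ref{lem:join}. For $\|x\|>2$ every signal is locally independent of $x$, because $\|c_i\|\le1+\delta/2$. So $\nabla_xF$ is a convex combination of the $\nabla F_i$, and Lemma~\ref{lem:leaf} applies.

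For (iii), all derivative norms below are suprema over the whole space, and $i\le3$. In a join at scale $r=2^j$, the $i$-th derivatives of $\sigma,\pi_1,\pi_2$ in $y$ are $O(r^{-i})$. Those of $e_-$ are $O(\delta^{-3}r^{-i})$. Indeed, for $j\ge1$ the signal $e_-$ is a product of at most two functions $\sigma$ of scale at least $r/2$, and for $j=0$ it is a stage signal, possibly multiplied by one $\sigma$. Let $\Gamma(G)=\max_{1\le i\le3}\|\nabla^iG\|$. The Leibniz rule, with $|G_\pm|,H\le C(j+1)r$, gives
\[
\Gamma(G)\le(1+C/r)\max\{\Gamma(G_-),\Gamma(G_+)\}+C(j+1+\delta^{-3}).
\]
The leading coefficient is $1$ because the terms in which $\sigma$ is not differentiated form a convex combination. At level $0$ we have $\Gamma(G)\le C$, and $\prod_j(1+C2^{-j})^2$ is bounded. So at level $J$ we have $\Gamma(G)\le CL^{22}$.

Next let $\widetilde Q=Q-\frac{1+k^2}2\|x\|^2$. At level $0$, the quantity $\max_{0\le i\le3}k^{2i-6}\|\nabla^i\widetilde Q\|$ is at most $C$. A join with $Q_-=Q_+$ does not change it. Any other join has $r\ge k^2$ and multiplies the bound by at most $1+Ck^2/r$. These factors have bounded product. Hence $\|\nabla^2Q\|\le Ck^2$ and $\|\nabla^3Q\|\le C$. Finally, the second and third derivatives of $F^\zeta$ are $O(L)$.
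\end{proof}

The hard function is
\[
f(z)=\frac{4L^{40}}\delta\,F(z/L^{40}).
\]
By Lemma~\ref{lem:hard}, $\|\nabla^2f\|\le k^2/L^{10}\le\kappa$, $\|\nabla^3f\|\le1$, and $f(0)-\inf f\le L^{49}S\le N$. So $f\in\cF(n,\kappa,N)$. Also $\|\nabla f(z)\|\ge2$ whenever $e(z/L^{40})<1$. Queries to $f$ and to $F$ are equivalent, so it remains to show that a point with $e=1$ is hard to find.

The \emph{index} of a join, and of its key, is the last stage covered by its first argument. Let $\cB_i$ be the closed set of points such that
\begin{itemize}
\item $\|x-c_i\|\le2\delta$, or
\item $\|y/r-u\|\le1/4$ for the register, scale and key of some join of index at least $i$.
\end{itemize}

\begin{lemma}\label{lem:local}
Outside $\cB_i$ we have $e=0$ and $F=F^{(i)}$. Here $F^{(i)}$ is a smooth function given by a fixed formula in $(Q_{A_j},a_j)_{j\le i}$, $(c_j)_{j<i}$ and the keys of index less than $i$.
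\end{lemma}
\begin{proof}
We prove this for each nontrivial gadget in the construction that covers stage $i$, from the bottom up. It holds for $(F_i,e_i)$. Consider a join~\eqref{eq:join}.

If its first argument covers $i$, its index is at least $i$. Outside $\cB_i$ we then have $\sigma=\pi_1=0$, and $e_-=0$ by induction. So $e=0$ and $F=F_-+r\zeta(\|y\|/r)$.

Otherwise only the second argument covers $i$. The key of the join, and all keys and stages of the first argument, then have index less than $i$. Substituting the formula for $F_+$, and $e_+=0$, into~\eqref{eq:join} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix the classical seed. By~\eqref{eq:budget} we may assume that the algorithm makes exactly $S\ell$ queries. Divide them into $S$ blocks of $\ell$ queries. In the \emph{reference run}, block $i$ queries $F^{(i)}$ instead of $F$.

Measure the reference run just before a query of block $i$, and take one of the two query points. Alternatively, with $i=S$, take the entry at a fixed position of its final output. We claim that, over the instance and the measurement,
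\begin{equation}\label{eq:bad}
\Pr[\text{the point lies in }\cB_i]\le3e^{-L^2}.
\end{equation}

The keys of index at least $i$ are independent of the measured point. A uniform unit vector in $\R^{L^3}$ lies in a given ball of radius $1/4$ with probability $e^{-\Omega(L^3)}$. So these keys contribute at most $2Se^{-\Omega(L^3)}\le e^{-L^2}$.

For the event $\|x-c_i\|\le2\delta$, condition on all the randomness of the instance except $A=A_i$ and $b=b_i$. Let $\mathcal D$ be the list of the pairs $(a_j,c_j)$ for the earlier stages of the same epoch. It is an $mkL$-computation of $A$. The value and gradient of $Q_A$ at $x$ are functions of $Ax$. Hence, for each fixed value of $\mathcal D$, a query in an earlier block of this epoch has entries of width at most $2$. Queries in earlier epochs do not depend on $A$. Define
\[
\psi_A=|\mathcal D\rangle\otimes(\text{the reference state at the start of block }i).
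\]
This vector does not depend on $b$, and its entries have width at most $m(kL+2\ell)\le ks/L$.

Let $V_{A,b}$ run block $i$ up to the measurement, reading $\mathcal D$ from the first tensor factor. For fixed $b$, the vector $a_i$ is an $\ell$-computation. For each of its values, the at most $\ell$ queries have width at most $2$ each. So $V_{A,b}$ has entries of width at most $3\ell$. Both $\psi_A$ and $V_{A,b}$ are defined for every $A\in\cH_d$, and Theorem~\ref{thm:linear} applies.

If $\|a_i^\circ\|\le1/2$, then $\|a_i-a_i^\circ\|\le\delta/2$, and so $\|c_i-K_i^{-1}a_i^\circ\|\le\delta$. In that case $\|x-c_i\|\le2\delta$ implies $\|x-K_i^{-1}a_i^\circ\|\le3\delta\le L^{-6}$. The event therefore has probability at most $2e^{-L^2}$, which proves~\eqref{eq:bad}.

By Lemma~\ref{lem:local}, $F$ and $F^{(i)}$ have the same values and gradients on the open complement of $\cB_i$. For a fixed instance, let $p_t$ be the probability that one of the two points of the $t$-th reference query lies in the set $\cB_i$ of its block. Replacing the queries one at a time shows that the final states of the true run and the reference run are at distance at most $2\sum_t\sqrt{p_t}$. By~\eqref{eq:bad}, \eqref{eq:budget} and Jensen's inequality, the expected distance is at most $2^{L+1}\sqrt6\,e^{-L^2/2}$.

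Every point with $e=1$ lies in $\cB_S$. By~\eqref{eq:bad}, the reference run outputs such a point with probability at most $3e^{L-L^2}$. So the true run succeeds with probability at most
\[
3e^{L-L^2}+2^{L+2}\sqrt6\,e^{-L^2/2}\le e^{-L}.\qedhere
\]
\end{proof}

\appendix
\section{Auxiliary Lemmas}
\subsection{Classical results}

\begin{lemma}[Harish-Chandra--Itzykson--Zuber~\cite{HC,IZ}]\label{lem:hciz}
Let $B$ be Hermitian with distinct eigenvalues $b_1,\dots,b_d$, and let $\Lambda=\{\lambda_1,\dots,\lambda_d\}$ consist of distinct reals. For a nonzero constant $c_d$ that depends only on $d$,
\[
\E_{A\sim\mu_\Lambda}e^{i\tr(BA)}=c_d\,\frac{\det[e^{ib_j\lambda_l}]_{j,l}}{\Van(b)\Van(\lambda)}.
\]
\end{lemma}

\begin{lemma}[Bernstein, Markov, Chebyshev; see~\cite{BE}]\label{lem:markov}\leavevmode
\begin{enumerate}
\item[(i)] A trigonometric polynomial $p$ of degree $D$ satisfies $\sup|p'|\le D\sup|p|$.
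\item[(ii)] A polynomial $q$ of degree at most $D$ satisfies $\sup_{[0,1]}|q^{(s)}|\le\frac{(2D^2)^s}{s!}\sup_{[0,1]}|q|$.
\item[(iii)] For $\alpha,\varepsilon\in(0,1/2)$, there is a polynomial $\pi$ of degree $O(\alpha^{-1/2}\log(1/\varepsilon))$ with $\pi(0)=1$ and $|\pi|\le\varepsilon$ on $[\alpha,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Hanson--Wright; see~\cite{RV}]\label{lem:hw}
For Hermitian $M$, uniform $b\in\{\pm1\}^d$ and $t>0$,
\[
\Pr\big[|b^*Mb-\tr M|>t\big]\le2\exp\Big(-\frac1C\min\Big\{\frac{t^2}{\tr M^2},\frac t{\|M\|}\Big\}\Big).
\]
\end{lemma}
The Hermitian case follows from the real case applied to the real part of $M$.

\subsection{A solution or a direction of negative curvature}
\begin{lemma}\label{lem:solve}
There is a deterministic procedure \texttt{Solve} that takes a symmetric $\widehat M$, a vector $w$, and numbers $0<\lambda\le\mu$ and $\Gamma\ge2$. It makes $O(\sqrt{\mu/\lambda}\log\Gamma)$ products with a symmetric $M$, and returns either a unit vector $v$ or a vector $z$. Suppose that $\|M-\widehat M\|\le\mu$ and that $\|M\|,\|w\|,\mu,1/\lambda,1/\eta\le\Gamma$. Then $v^\top Mv\le-\lambda/2$ in the first case, and $\|(M+\lambda I)z-w\|\le\eta$ in the second.
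\end{lemma}
In Algorithm~\ref{alg}, a polynomial in $n\kappa N$ serves as $\Gamma$.
\begin{proof}
If $\widehat M$ has an eigenvalue at most $-2\mu$, return a corresponding unit eigenvector. Otherwise let $B=\widehat M+4\mu I\succeq2\mu I$. Then $M+\lambda I\preceq B\preceq M+5\mu I$. Put
\[
K=B^{-1/2}(M+\lambda I)B^{-1/2}\preceq I,\qquad b=B^{-1/2}w,\qquad\alpha=\frac\lambda{10\mu}.
\]
By Lemma~\ref{lem:markov}(iii), choose $\pi$ with $\pi(0)=1$ and $|\pi|\le\varepsilon$ on $[\alpha/2,1]$, where $\varepsilon=\Gamma^{-C}$. Compute $q=\pi(K)b$, a vector $y$ with $q=b-Ky$, and $Kq$. This takes the stated number of products.

If $q^\top Kq<\alpha\|q\|^2$, return $v=B^{-1/2}q/\|B^{-1/2}q\|$. It satisfies $v^\top Mv+\lambda<\alpha v^\top Bv\le\alpha v^\top Mv+\lambda/2$, so $v^\top Mv\le-\lambda/2$.

Otherwise return $z=B^{-1/2}y$. Splitting the spectrum of $K$ at $\alpha/2$ gives
\[
\alpha\|q\|^2\le q^\top Kq\le\frac\alpha2\|q\|^2+\varepsilon^2\|b\|^2 .
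\]
Hence $\|w-(M+\lambda I)z\|=\|B^{1/2}q\|\le\varepsilon\sqrt{2\|B\|/\alpha}\,\|b\|\le\eta$ for a large enough constant $C$.
\end{proof}

\end{document}
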